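# The Price of Hierarchy for Min-Sum Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well one nested sequence of clusterings of $n$ points can approximate the optimal min-sum $k$-clustering for all $k$ at once. For metrics and for squared Euclidean distance, the best factor that can be guaranteed is $n/\exp(\Theta(\sqrt{\log n\log\log n}))$. If only the first $k$ levels count, for a fixed $k\ge3$, it is $n^{1-\Theta(\log\log k/\log k)}$. The lower bounds hold on the real line. In contrast, every instance has a hierarchy whose level with $O(k)$ clusters costs no more than the optimal $k$-clustering, for every $k$. For metrics it can be found in polynomial time.

## 1 Introduction

**Problem statement and motivation.** Let $V$ be a set of $n$ points with a distance function $\delta$. The *min-sum cost* of a partition of $V$ is the sum of $\delta(x,y)$ over the pairs that share a cluster. Let $c_k^*$ be the least cost of a partition into at most $k$ clusters. Fernandez de la Vega, Karpinski, Kenyon, and Rabani [9] gave approximation schemes for every fixed $k$, both for metrics and for $\delta(x,y)=\|x-y\|_2^2$. Their metric scheme builds on Indyk's scheme for two clusters [11]. However, it does not obtain more clusters by repeated splitting, and it solves each value of $k$ anew. We ask whether this is necessary: can good min-sum clusterings for different $k$ be chosen to refine one another?

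A *hierarchy* is a sequence of partitions $\mathcal H_1,\mathcal H_2,\dots$ of $V$ in which $\mathcal H_k$ has at most $k$ clusters and $\mathcal H_{k+1}$ refines $\mathcal H_k$. Let $\pi_k(n)$ be the least $\pi$ such that every $n$-point instance has a hierarchy with $\mathrm{cost}(\mathcal H_j)\le\pi c_j^*$ for all $j\le k$. The number $\pi_n(n)$ is the *price of hierarchy*. We allow every $\delta$ whose square root is a metric, which covers both settings of [9].

**Our results.** We show that for all large $n$ and all $3\le k\le n$,

$$\pi_k(n)=n^{1-\Theta(1/h)},\qquad\text{where}\quad h=\min\left\{\frac{\ln k}{\ln\ln k},\ \sqrt{\frac{\ln n}{\ln\ln n}}\right\}.$$

In particular,

$$\pi_n(n)=n\big/\exp\left(\Theta\left(\sqrt{\ln n\ln\ln n}\right)\right).$$

For three clusters the answer is $\Theta(\sqrt n)$. The lower bounds hold on the real line, under either $|x-y|$ or $|x-y|^2$. So every method that outputs a dendrogram has worst-case ratio at least $n^{1-o(1)}$ for this objective, whatever its running time. The matching upper bound is an existence result, and we do not claim an efficient construction for it.

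The loss disappears if more clusters are allowed. There is an absolute constant $C$ such that every instance has a hierarchy with $\mathrm{cost}(\mathcal H_{Ck})\le c_k^*$ for all $k$. For metric instances we construct it in polynomial time.

**Related work.** The price of hierarchy is a constant for the classical objectives. Dasgupta and Long [7] and Charikar, Chekuri, Feder, and Motwani [6] proved this for the maximum radius and diameter, and Arutyunova and Röglin [1] found the exact constants. Plaxton [16] proved it for $k$-median and $k$-means. Lin, Nagarajan, Rajaraman, and Williamson [14] gave a general method that nests solutions of geometrically increasing cost. A recent lower bound for $k$-median appears in [15].

The min-sum cost of a cluster is within a constant factor of its size times its median cost, a relation used by Guttmann-Beck and Hassin [10]. Hence [14, 16] imply $\pi_n(n)=O(n)$. We know of no other bound on this quantity.

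For a single value of $k$, the schemes of [9] have been improved to run in time $f(k,\epsilon)\,n^{1+o(1)}$ [12, 13], times the dimension in the Euclidean case. For metrics and arbitrary $k$, Behsaz, Friggstad, Salavatipour, and Sivakumar [3] gave an $O(\log n)$-approximation. Bartal, Charikar, and Raz [2] obtained a constant factor with $O(k)$ clusters. Our last result gives their guarantee for all $k$ in one hierarchy.

We borrow several ideas. Geometric budgets come from [14], and random cluster representatives from [9, 11]. Bosagh Zadeh and Ben-David [4] used, for a different purpose, the fact that two stray points may prefer each other to a large cluster. Lemma 9 uses the moving-knife argument of Dubins and Spanier [8]. The rule in Section 6 that picks the earliest nearby center resembles that of Călinescu, Karloff, and Rabani [5].

## 2 Preliminaries

Throughout, $d=\sqrt\delta$ is a metric on $V$. For $X\subseteq V$ put

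$$\delta(z,X)=\sum_{x\in X}\delta(z,x),\qquad \mathrm{cost}(X)=\frac12\sum_{x\in X}\delta(x,X),\qquad \mathrm{var}(X)=\frac{\mathrm{cost}(X)}{|X|},$$

with $\mathrm{var}(\emptyset)=0$. We extend cost and var to families of sets by summing. Refining a partition never raises its cost. Let $\mathrm{diam}(X)=\max_{x,y\in X}\delta(x,y)$. The *medoid* $c_X$ is a fixed point $z\in X$ that minimizes $\delta(z,X)$.

For a partition $\mathcal A$, we write $\mathcal A(x)$ for the cluster containing $x$. For a map $\varphi:V\to V$, the partition $\varphi^{-1}\mathcal A$ consists of the non-empty preimages of the clusters of $\mathcal A$. The *displacement* of a set of points is the sum of $\delta(x,\varphi x)$ over that set.

**Proposition 1.**

(a) $\delta(x_0,x_r)\le r\sum_{s=1}^r\delta(x_{s-1},x_s)$ for all $x_0,\dots,x_r$.

(b) For every $z\in V$, $\mathrm{cost}(X)\le2(|X|-1)\delta(z,X)$. Hence $\mathrm{var}(X)\le2\delta(z,X)$.

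(c) The average of $\delta(z,X)$ over $z\in X$ is $2\,\mathrm{var}(X)$. Hence $\delta(c_X,X)\le2\,\mathrm{var}(X)$.

(d) For $x\in X$, $\delta(x,X)\le\mathrm{cost}(X)$. Also $\mathrm{diam}(X)\le\min\{\mathrm{cost}(X),4\,\mathrm{var}(X)\}$.

**Proof:** Part (a) follows from the triangle inequality for $d$ and the Cauchy–Schwarz inequality. For (b), sum $\delta(x,y)\le2\delta(x,z)+2\delta(z,y)$ over the pairs in $X$. Averaging the same inequality over $z\in X$ gives $\mathrm{diam}(X)\le4\,\mathrm{var}(X)$. The rest follows from the definitions. □

**Proposition 2.** Let $\mathcal P$ and $\mathcal A$ be partitions, and let $\varphi:V\to V$ be constant on each part of $\mathcal P$. Let $\Phi$ be the sum of $\delta(\varphi x,\varphi y)$ over the unordered pairs with $\mathcal A(\varphi x)=\mathcal A(\varphi y)$. If $\mathcal G$ coarsens $\mathcal P$ and refines $\varphi^{-1}\mathcal A$, then

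$$\mathrm{cost}(\mathcal G)\le\mathrm{cost}(\mathcal P)+3\Phi+3\sum_{x\in V}|\mathcal G(x)\setminus\mathcal P(x)|\cdot\delta(x,\varphi x).\tag{1}$$

If the values of $\varphi$ on different parts are independent and $E|\varphi^{-1}(z)|\le\omega$ for all $z$, then $E\,\Phi\le\omega^2\mathrm{cost}(\mathcal A)$.

**Proof:** For each pair that is together in $\mathcal G$ but not in $\mathcal P$, apply Proposition 1(a) to $x,\varphi x,\varphi y,y$. This gives (1). No part is mapped to two points, so independence gives $E\big[|\varphi^{-1}(z)|\cdot|\varphi^{-1}(z')|\big]\le\omega^2$ for $z\ne z'$. □

## 3 A Lower Bound on the Line

Let $\delta(x,y)=|x-y|^p$ with $p\in\{1,2\}$. Fix an integer $r\ge1$, put $g=r+1$ and $L=g^r$, and let $n\ge(2L)^{2r+3}$. Put

$$N=\lfloor n/L\rfloor-1,\qquad q=N^{1/(r+1)},\qquad B=q^{1/p}.$$

Then $N\ge n/(2L)$, $q\ge4L^2$, and $B\ge2g$.

The instance uses the positions $\sum_{j=0}^r e_jB^j$ with digits $e_0\in\{0,1\}$ and $e_1,\dots,e_r\in\{0,\dots,r\}$. Each of the $L$ positions with $e_0=1$ holds one point, called a *satellite*. Each of the $L$ positions with $e_0=0$ is a *site*. Every site holds $N$ or $N+1$ points, so that there are $n$ points in all. If the highest digit in which two positions $x,y$ differ is digit $j$, then

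$$q^j/4\le\delta(x,y)\le g^2q^j.\tag{2}$$

We consider the levels $k_j=L+g^{r-j}$ for $1\le j\le r$, and $k_{r+1}=L$. We have

$$c_{k_j}^*\le L^4q^j/2\qquad(1\le j\le r+1).\tag{3}$$

For $j\le r$, make each site a cluster, and group the satellites by their digits $j+1,\dots,r$. This costs at most $L^2g^2q^j/2$. For $j=r+1$, put each satellite with the adjacent site. This costs at most $L(N+1)\le2Lq^{r+1}$.

**Lemma 3.** Every hierarchy has $\mathrm{cost}(\mathcal H_{k_j})\ge Nq^{j-1}/(8L)$ for some $1\le j\le r+1$.

**Proof:** Suppose not. Since $k_1\le2L$, each site has at least $N/(2L)$ points in a single cluster of $\mathcal H_{k_1}$. Call these points the *anchor* of the site. They stay together in every $\mathcal H_{k_j}$.

A cluster with two anchors costs at least $(N/2L)^2q/4\ge Nq^r/(8L)$, so no such cluster occurs. Call a cluster without an anchor *free*. Then $\mathcal H_{k_j}$ has at most $g^{r-j}$ free clusters for $j\le r$, and none for $j=r+1$.

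Suppose $x$ shares a cluster of $\mathcal H_{k_j}$ with the anchor of site $y$. Then $\delta(x,y)<q^{j-1}/4$, so by (2) the positions $x$ and $y$ agree in digits $j-1,\dots,r$. In particular, every satellite is in a free cluster of $\mathcal H_{k_1}$.

Label each satellite by the largest $j$ for which its cluster in $\mathcal H_{k_j}$ is free, so that $1\le j\le r$. That cluster lies inside an anchored cluster of $\mathcal H_{k_{j+1}}$. Its points therefore agree in digits $j,\dots,r$, and it holds at most $g^{j-1}$ satellites. Hence each label is used at most $g^{r-j}g^{j-1}=L/g$ times. This accounts for at most $rL/g<L$ satellites, a contradiction. □

Divide the bound of Lemma 3 by (3). The ratio is $N^{r/(r+1)}/(4L^5)\ge n^{r/(r+1)}/(8L^6)$. The values $c^*_{k_j}$ are positive, so moving coincident points slightly apart changes the ratio arbitrarily little. We have proved the following.

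**Theorem 4.** Let $r\ge1$, $L=(r+1)^r$, $n\ge(2L)^{2r+3}$, and $k\ge L+L/(r+1)$. Then $\pi_k(n)\ge n^{r/(r+1)}/(8L^6)$. This holds already on the line, under either $|x-y|$ or $|x-y|^2$.

## 4 A Hierarchy for General Instances

We begin with $k=3$. If $c_2^*\le\sqrt n\,c_3^*$, use an optimal 2-clustering at levels 2 and 3. Otherwise let $\mathcal P$ and $\mathcal A$ be optimal for three and two clusters. Let $\varphi$ map each part of $\mathcal P$ to a uniformly random member of that part. By Propositions 1(c) and 2,

$$E\,\mathrm{cost}(\varphi^{-1}\mathcal A)\le c_3^*+3c_2^*+6n\,\mathrm{var}(\mathcal P)=O(\sqrt n)\,c_2^*.$$

Together with Theorem 4 for $r=1$, this gives $\pi_3(n)=\Theta(\sqrt n)$.

With many levels, the term $n\,\mathrm{var}(\mathcal P)$ is the obstacle. Its main contribution comes from small clusters that were formed recently. Our plan is to aim at a much coarser clustering, which leaves some clusters to spare. We use the spare clusters to hold the small ones until their cost becomes affordable.

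Fix integers $m\ge4$ and $q$, put $K=50m$, and assume

$$q\ge\max\{q_0,\ 2+2\log_2n\},\qquad q^{11K}\le n,\qquad (m/4)^m\ge\min\{q,k\}.\tag{4}$$

All constants hidden in $O(\cdot)$ are absolute, and $q_0$ is an absolute constant that is large compared with them. We will show that $\pi_k(n)=O(n/q)$. We may assume $k<n$, so that $c_k^*>0$.

**Reference clusterings.** Put $b_i=q^ic_k^*$ for every integer $i$. We call the index $i$ a *time*. Let $\mathcal A_0$ be an optimal $k$-clustering. For $i\ge1$, let $\mathcal A_i$ have the fewest clusters among the partitions with $\mathrm{cost}(\mathcal A_i\setminus\mathcal A_{i-1})\le b_i$. Break ties by minimizing $|\mathcal A_i\setminus\mathcal A_{i-1}|$. Put $a_i=|\mathcal A_i|$. Then $k\ge a_0\ge a_1\ge\cdots$, the sequence reaches 1, and $\mathrm{cost}(\mathcal A_i)\le2b_i$. Moreover, for $i\ge1$,

$$\text{every partition of cost at most }b_i\text{ has at least }a_i\text{ clusters.}\tag{5}$$

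We will construct partitions $\mathcal G_0,\mathcal G_1,\dots$, each a coarsening of the one before, such that

$$|\mathcal G_\tau|\le a_\tau\qquad\text{and}\qquad\mathrm{cost}(\mathcal G_\tau)=O(nb_{\tau-2}).\tag{6}$$

This suffices. For $k'\le k$, let $\tau$ be the first time with $a_\tau\le k'$, and put $\mathcal H_{k'}=\mathcal G_\tau$. Then $c^*_{k'}\ge b_{\tau-1}$. This follows from (5) if $\tau\ge2$, and from $c^*_{k'}\ge b_0$ otherwise. So the ratio at level $k'$ is $O(n/q)$.

**Definition:** For $\alpha\in\{1,4\}$ and $j\ge\alpha$, let $\mathcal D_j^\alpha$ consist of the clusters of $\mathcal A_j$ that have at most $q^\alpha$ points and are absent from at least one of $\mathcal A_{j-\alpha},\dots,\mathcal A_{j-1}$. The clusters in $\mathcal D_j=\mathcal D_j^1$ are called *fresh*.

Note that $\mathcal D_j\subseteq\mathcal D_j^4$. A cluster of $\mathcal A_j$ outside $\mathcal D_j^\alpha$ has more than $q^\alpha$ points or belongs to $\mathcal A_{j-\alpha}$. Therefore

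$$\mathrm{var}(\mathcal A_j\setminus\mathcal D_j^\alpha)\le4b_{j-\alpha}.\tag{7}$$

**Checkpoints.** Divide time into blocks that start at $t=0,2K,4K,\dots$. When discussing block $t$, write $u_l=a_l-a_{t+6K}$.

- The block is *easy* if some $i\in[t+1,t+K]$ has $u_{i+1}\ge\min\{q,|\mathcal D_i|\}$. Its *checkpoint* is the first such $i$, and the next block that we visit is $t+6K$.
- Otherwise the block is *hard*. Its checkpoint is $i=t+3$, and the next block that we visit is $t+2K$.

We start with block 0. If $i$ is the checkpoint of block $t$ and $j$ is the next checkpoint, then $t+2K<j\le i+7K$.

At a hard checkpoint $i$, call a point $x$ *stubborn* if $|\mathcal A_l(x)|\le q^{9K}$ for all $i<l\le t+K$. A fresh cluster of $\mathcal A_i$ with no stubborn point is *dissolved*. Lemma 7 gives a map $\sigma_i:V\to V$ that moves the points of dissolved clusters to very close points outside them. At an easy checkpoint, $\sigma_i$ is the identity.

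At each checkpoint $i$ we will have $\mathcal G_i=\psi^{-1}\mathcal A_i$ for some map $\psi$. Write $\hat X=\psi^{-1}(X)$. We maintain three invariants.

- (I1) $\delta(x,\psi x)\le b_{i-1}$ for all $x$.
- (I2) $\sum_{X\in\mathcal A_i}\mathrm{var}(\hat X)\le700b_i$ and $\sum_{X\in\mathcal A_i\setminus\mathcal D_i}\mathrm{var}(\hat X)\le700b_{i-1}$.
- (I3) If $i$ is hard, then $\sum_{X\in\mathcal D_i}|\hat X|\le20q^2$, and $\hat X=\emptyset$ for every dissolved $X$.

We pass from the checkpoint $i$ of block $t$ to the next checkpoint $j$ as follows.

1. Start with the parts of $\mathcal G_i$. A part $\hat X$ with $X\notin\mathcal D_i$ is *ordinary*. If $i$ is easy, go to step 4.

2. Call a cluster of $\mathcal A_j$ *huge* if it has at least $n/q^K$ points. Call a point *safe* if its cluster in $\mathcal A_j$ is neither huge nor in $\mathcal D_j^4$. Choose a stubborn point $x_X$ in each $X\in\mathcal D_i$ that is not dissolved. If $\mathcal A_l(x_X)$ contains a safe point $z$ for some $i<l\le t+K$, then the part $\hat X$ is *directed* to $z$. Let $S$ be the set of the remaining points $x_X$.

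3. Partition $S$ into groups by Lemma 9, which gives each group a *type*. For each group, merge the parts $\hat X$ with $x_X$ in the group into one *pooled* part of that type.

4. Let $\mathcal P$ be the current partition. Define $\varphi$ on a directed part to be its safe point. On every other part, independently choose a uniformly random member $v$, and let $\varphi$ take the value $\sigma_j(v)$. Section 5 fixes a good outcome. Put $\mathcal G_j=\varphi^{-1}\mathcal A_j$.

5. *Release* the ordinary and directed parts at time $i+1$, and each pooled part of type $l$ at time $l+6$. If $i$ is easy, release the non-ordinary parts at time $i+2$. For $i<\tau\le j$, obtain $\mathcal G_\tau$ from $\mathcal P$ by merging, inside each cluster of $\mathcal G_j$, all parts released by time $\tau$.

6. If $i$ is easy and $|\mathcal D_i|>q$, define $\mathcal G_{i+1}$ as follows instead. Inside each cluster of $\mathcal G_j$, pack the parts one by one into pieces. Open a new piece whenever the next part would take the current piece above $2n/q$ points. The pieces are the clusters of $\mathcal G_{i+1}$.

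To reach the first checkpoint, we apply these steps to a dummy easy checkpoint $i=-1$. Its partition consists of singletons, all of them ordinary, and $\mathcal D_{-1}=\emptyset$.

## 5 Analysis of the Hierarchy

For $l\ge1$, consider the intersection graph of the clusters in $\mathcal A_{l-1}\cup\mathcal A_l$. The union of the clusters in one connected component is called an *$l$-component*.

**Lemma 5.** If $a_{l-1}-a_{l+1}\le q$, then every $l$-component has diameter at most $q^8b_l$.

**Proof:** Connect two points $x,y$ of the component by a path of distinct clusters. Give each cluster $X$ the length $\sqrt{\mathrm{diam}(X)}$, and let $\lambda$ be the total length of the path. Then $\delta(x,y)\le\lambda^2$. Suppose that $\lambda^2>q^8b_l$.

Classify the clusters on the path by the partition they come from and by $\lfloor\log_2|X|\rfloor$. By (4) there are at most $q$ classes, so one class has total length at least $\lambda/q$. Say it has $\rho$ clusters, with sizes in $[\mu,2\mu)$. By Proposition 1(d), their diameters sum to at most $8b_l/\mu$. The Cauchy–Schwarz inequality now gives

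$$\mu/\rho\le8q^2b_l/\lambda^2.$$

In particular $\rho\ge2q$.

Take at least $\rho/(4q)$ disjoint runs of $2q$ successive members of the class. The runs span disjoint subpaths, so one of them spans length at most $4q\lambda/\rho$. Merge its $2q$ clusters in the partition they come from. The merged cluster costs at most

$$(4q\mu)^2(4q\lambda/\rho)^2=O(q^8b_l^2/\lambda^2)=O(b_l).$$

The new partition has cost at most $b_{l+1}$, and it has at most $a_{l-1}-2q+1<a_{l+1}$ clusters. This contradicts (5). □

**Lemma 6.** Let $\alpha\in\{1,4\}$ and $j\ge\alpha$. If $a_{j-\alpha}-a_{j+20}\le q$, then $|\mathcal D_j^\alpha|\le a_{j-\alpha}-a_{j+20}$.

**Proof:** Call an $l$-component *nontrivial* if it contains a cluster of $\mathcal A_l\setminus\mathcal A_{l-1}$. Every other $l$-component is a common cluster of the two partitions. On a nontrivial component, $\mathcal A_l$ has strictly fewer clusters than $\mathcal A_{l-1}$. Otherwise, using the clusters of $\mathcal A_{l-1}$ there would contradict the choice of $\mathcal A_l$. So at most $a_{l-1}-a_l$ of the $l$-components are nontrivial.

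Each cluster of $\mathcal D_j^\alpha$ belongs to $\mathcal A_l\setminus\mathcal A_{l-1}$ for some $j-\alpha<l\le j$. Assign it to its $l$-component. This divides $\mathcal D_j^\alpha$ into at most $a_{j-\alpha}-a_j$ families. By Lemma 5, the union of each family has diameter at most $q^8b_j$.

If the lemma fails, we can perform $a_j-a_{j+20}+1\le q+1$ merges in $\mathcal A_j$, each within a family. They involve at most $4q^5$ points, so they add at most $8q^{18}b_j$ to the cost. The result has cost at most $b_{j+20}$ and fewer than $a_{j+20}$ clusters. This contradicts (5). □

In the next three lemmas, block $t$ is hard, $i=t+3$, and $j$ is the next checkpoint. Thus $t+2K<j\le t+3K$.

**Lemma 7.**

(a) $u_{t+2}<q$ and $|\mathcal D_i|<q$.

(b) $u_{l+21}<u_l/2$ for $t+2\le l\le t+K-1$. In particular, $u_l\ge1$ in this range.

(c) There is a map $\sigma_i$ whose image avoids the dissolved clusters, under which every point has at most two preimages, and whose total displacement is at most $b_{i-7K-1}$.

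**Proof:** The block is not easy, so $u_{t+2}<q$. For $l$ as in (b), hardness and Lemma 6 give

$$u_{l+21}\le u_{l+2}<|\mathcal D_{l+1}|\le u_l-u_{l+21}.$$

This proves (b), and the case $l=t+2$ completes (a).

Let $x$ lie in a dissolved cluster. For some $l\le t+K$ we have $|\mathcal A_l(x)|>q^{9K}$, while $\delta(x,\mathcal A_l(x))\le2b_{i+K}$. So at least $q^{9K}/2$ points $y$ satisfy $\delta(x,y)\le4b_{i-8K}$. The fresh clusters hold fewer than $q^2$ points in all. We can therefore choose such a $y=\sigma_i(x)$ outside the fresh clusters, with different $y$ for different $x$. Let $\sigma_i$ fix all other points. Its displacement is at most $4q^2b_{i-8K}\le b_{i-7K-1}$. □

The next lemma bounds the spread of $S$ in terms of the number of spare clusters.

**Lemma 8.** For $i<l\le t+K$, the set $S$ meets at most $2u_l$ clusters of $\mathcal A_l$.

**Proof:** Suppose $S$ meets $M$ clusters of $\mathcal A_l$, and let $Y$ be their union. The points of $S$ are stubborn and $|S|<q$, so $|Y|\le q^{9K+1}\le n/(4q^K)$. By step 2, no point of $Y$ is safe. Let $Y_1$ be the set of points of $Y$ that lie in huge clusters of $\mathcal A_j$. The points of $Y\setminus Y_1$ lie in clusters of $\mathcal D_j^4$.

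Let $y\in Y_1$. At least half of the points $y'\in\mathcal A_j(y)$ satisfy

$$\delta(y,y')\le2\delta(y,\mathcal A_j(y))\,q^K/n.$$

There are at least $2|Y|$ such points. So we can choose $y'\notin Y$, with different $y'$ for different $y$. Then $\sum_{y\in Y_1}\delta(y,y')\le8b_{j+K}/n$.

Modify $\mathcal A_l$ by moving each $y\in Y_1$ to the cluster of $y'$. By Proposition 2, with singleton parts and $\omega=2$, the cost is now $O(b_{j+K})$. Next, delete what remains of the $M$ clusters, and regroup $Y\setminus Y_1$ according to $\mathcal A_j$. This adds at most $2b_j$.

The result has cost at most $b_{t+6K}$ and at most $a_l-M+|\mathcal D_j^4|$ clusters. By (5), $M\le u_l+|\mathcal D_j^4|$. Finally, $a_{j-4}-a_{j+20}\le u_l<q$, so Lemma 6 gives $|\mathcal D_j^4|\le u_l$. □

**Lemma 9.** The set $S$ can be partitioned into groups, each with a type $l\in(i,t+K-6]$, so that:

- a group of type $l$ has diameter at most $2q^2b_l$;
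- for $i<\tau\le j$, at most $a_\tau-a_j$ groups have a type $l$ with $l+6>\tau$.

**Proof:** We use the $2m$ types $l=i+21,i+42,\dots,i+42m$. Give type $l$ the quota

$$w_l=a_{l+5}-a_{l+26}.$$

By Lemma 7(b), $w_l>u_{l+5}/2$. The sum of the quotas with $l+5\ge\tau$ telescopes, and is at most $a_\tau-a_j$. So the second property holds if we create at most $w_l$ groups of each type $l$.

Call a type *good* if $u_l\le(m/4)u_{l+5}$. At least $m$ types are good. Otherwise, since $u$ is non-increasing and positive in this range, we would have $u_{i+21}>(m/4)^m\ge\min\{q,k\}$. But $u_{i+21}$ is less than both $q$ and $k$. Fix $m$ good types.

On $S$, let $\sim_l$ be the transitive closure of the relation of sharing a cluster in some $\mathcal A_{l'}$ with $i<l'\le l$. Two equivalent points are joined by fewer than $q$ steps, each with $\delta\le2b_l$. So each class has diameter at most $2q^2b_l$. For good $l$, Lemma 8 shows that there are at most $2u_l\le mw_l$ classes. The relations $\sim_l$ get coarser as $l$ grows, so we can order $S$ to make every class of every relation an interval.

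Now sweep through $S$ in this order. We maintain that when $s$ of the fixed types are unused, the uncovered suffix meets at most $sw_l$ classes of each unused type $l$. Each unused type offers to cover the first $w_l$ of its classes that meet the suffix, or all of them if there are fewer. Accept the offer that reaches farthest. The intersections of its classes with the suffix become groups of that type.

The new suffix avoids every class that was offered, so the invariant holds for $s-1$. When $s=0$, all of $S$ is covered. □

**Lemma 10.** Suppose that (I1)–(I3) and (6) hold at a checkpoint $i$, or that $i=-1$. Then some outcome of step 4 gives (6) for all $i<\tau\le j$, and gives (I1)–(I3) at $j$ with $\psi=\varphi$.

**Proof:** *Number of clusters.* In step 5, $|\mathcal G_\tau|$ is at most $a_j$ plus the number of unreleased parts. If $i$ is hard, this is at most $a_\tau$ by Lemma 9. If $i=-1$, every part is released at once.

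For any other easy $i$, only $\tau=i+1$ needs checking, and

$$a_{i+1}-a_j\ge u_{i+1}\ge\min\{q,|\mathcal D_i|\}.$$

This settles the case $|\mathcal D_i|\le q$. In step 6, any two consecutive pieces hold more than $2n/q$ points together. So a cluster $Z$ of $\mathcal G_j$ yields at most $1+q|Z|/n$ pieces, and the total is at most $a_j+q\le a_{i+1}$.

*Deterministic bounds.* Since $j\le i+7K$, the displacement of $\sigma_j$ is at most $b_{i-1}$. Let $i$ be hard. By (I1), every point $x$ of a non-ordinary part $\hat X$ has $\delta(x,x_X)=O(b_i)$. With Lemma 9 and step 2, this gives

$$\delta(x,\varphi x)=\begin{cases}O(q^2b_l)&\text{if $x$ is in a pooled part of type }l,\\ O(b_{t+K})&\text{if $x$ is in a directed part.}\end{cases}\tag{8}$$

By (I3), these parts hold at most $20q^2$ points. A pooled part has diameter $O(q^2b_{t+K})$, so pooling adds $O(q^6b_{t+K})\le nb_{i-1}$ to the cost. By (6) and the choice of $q_0$, we also have $\mathrm{cost}(\mathcal G_i)\le nb_{i-1}$. Thus in all cases $\mathrm{cost}(\mathcal P)\le2nb_{i-1}$. In particular, the constant in (6) does not accumulate from one checkpoint to the next.

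*Choice of the outcome.* For each $z$, the expected number of points in undirected parts that are mapped to $z$ is at most $|\sigma_j^{-1}(z)|\le2$. By Proposition 1, the expected displacement of an undirected part $P$ is at most

$$4\,\mathrm{var}(P)+2\sum_{v\in P}\delta(v,\sigma_jv).$$

For $Z\in\mathcal A_j$, let $T_Z$ be the sum of $\delta(\varphi x,c_Z)$ over the points $x$ of undirected parts with $\varphi x\in Z$. Then $E\,T_Z\le4\,\mathrm{var}(Z)$. These facts give the following bounds.

| Quantity | Expectation at most | Reason |
|---|---|---|
| $\Phi$, with respect to $\mathcal A_j$ | $O(q^4b_j)\le nb_{i-1}$ | $\omega\le2+20q^2$, and (4) |
| displacement of the ordinary parts | $O(b_{i-1})$ | (I2) |
| displacement of all parts, if $i$ is easy | $O(b_i)$ | (I2) |
| sum of the sizes of $\mathcal G_j(x)$ over directed points $x$ | $O(nq^{2-K})$ | (I3); safe points avoid huge clusters |
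| $\sum_{Z\in\mathcal A_j}T_Z$ | $8b_j$ | $\mathrm{cost}(\mathcal A_j)\le2b_j$ |
| $\sum_{Z\in\mathcal A_j\setminus\mathcal D_j}T_Z$ | $16b_{j-1}$ | (7) |
| number of points mapped into fresh clusters, if $j$ is hard | $2q^2$ | Lemma 7(a); safe points avoid $\mathcal D_j$ |

By Markov's inequality, there is an outcome in which each of the seven quantities is at most ten times its bound. Fix such an outcome.

*Cost.* Apply (1) to $\mathcal G_\tau$. Its first two terms are $O(nb_{i-1})$. In step 5, only released parts contribute to the third term.

- Ordinary parts contribute $O(nb_{i-1})$.
- Directed parts contribute $O(nq^{2-K}b_{t+K})=O(nb_{i-1})$, by (8) and $i=t+3$.
- Released pooled parts have type at most $\tau-6$. By (8), they contribute $O(nq^4b_{\tau-6})=O(nb_{\tau-2})$.
- If $i$ is easy, the non-ordinary parts contribute $O(nb_i)$, and only when $\tau\ge i+2$.

In step 6 we have $|\mathcal G_{i+1}(x)\setminus\mathcal P(x)|\le2n/q$ for all $x$, so the third term is $O(nb_i/q)$. Every one of these bounds is $O(nb_{\tau-2})$. This proves (6).

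*Invariants.* The total displacement of $\varphi$ is $O(b_i)$ if $i$ is easy, and $O(b_{t+K+4})$ if $i$ is hard. In both cases it is at most $b_{j-1}$, which gives (I1).

For $Z\in\mathcal A_j$, Proposition 1 gives

$$\mathrm{var}(\varphi^{-1}(Z))\le4\sum_{x:\ \varphi x\in Z}\big(\delta(x,\varphi x)+\delta(\varphi x,c_Z)\big).$$

By (7) and Proposition 1(d), the cluster of a safe point has diameter at most $16b_{j-4}$. So the terms $\delta(\varphi x,c_Z)$ of directed points sum to at most $320q^2b_{j-4}\le b_{j-1}$. The two sums in (I2) are therefore at most $4(2b_{j-1}+80b_j)$ and $4\cdot162\,b_{j-1}$. This gives (I2).

The last row of the table gives the first half of (I3). The second half holds because neither a safe point nor a point in the image of $\sigma_j$ lies in a dissolved cluster. □

By induction over the checkpoints, (4) implies $\pi_k(n)=O(n/q)$. It remains to choose the parameters.

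**Theorem 11.** Let $n$ exceed an absolute constant, let $3\le k\le n$, and put

$$h=\min\left\{\frac{\ln k}{\ln\ln k},\ \sqrt{\frac{\ln n}{\ln\ln n}}\right\}.$$

Then $\pi_k(n)=n^{1-\Theta(1/h)}$, with absolute implied constants. The same holds if the instances are restricted to metrics, or to squared Euclidean distances.

**Proof:** For the upper bound, take $m=\lceil4h\rceil$ and $q=\lfloor n^{1/(550m)}\rfloor$. Then $\ln q=\Omega(\sqrt{\ln n\ln\ln n})$, and the first two conditions of (4) hold. We have $m\ln(m/4)\ge4h\ln h$. If $h=\ln k/\ln\ln k$, this is at least $\ln k$. Otherwise it is at least $\sqrt{\ln n\ln\ln n}\ge\ln q$. So the third condition holds as well, and $\pi_k(n)=O(n/q)=n^{1-\Omega(1/h)}$.

For the lower bound, take $r=\max\{1,\lfloor\gamma h\rfloor\}$ for a small absolute constant $\gamma>0$, and put $L=(r+1)^r$. We claim that

$$L+L/(r+1)\le k\qquad\text{and}\qquad(2L)^{12(r+1)}\le n.$$

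This is clear for $r=1$. If $r\ge2$, then $h$ is large, $h\ln h\le\ln k$, and $h^2\ln h\le\ln n$. Since $\ln(2L)=O(\gamma h\ln h)$, the claim follows. Theorem 4 now gives $\pi_k(n)\ge n^{1-3/(2r+2)}=n^{1-O(1/h)}$. □

## 6 Extra Clusters

In this section we find one ordering of $V$ in which, for every $k$, some partition into $O(k)$ intervals costs at most $c_k^*$.

The input is a clustering $\mathcal C_k$ with $O(k)$ clusters and cost $O(c_k^*)$, for each $k=1,2,4,\dots,2^{\lceil\log_2n\rceil}$. For existence, take optimal clusterings. For metrics, the algorithm of Bartal, Charikar, and Raz [2] finds clusterings with these guarantees in polynomial time.

1. List the medoids of $\mathcal C_1$, then those of $\mathcal C_2,\mathcal C_4,\dots$, and then any remaining points. Skip repetitions. The word "earlier" refers to this list.

2. Let $R_0=\min_{x\ne y}d(x,y)/100$. The *scales* are $R_0,8R_0,64R_0,\dots$, ending with the first one that is at least $\max_{x,y}d(x,y)$. For $R>0$, build a net $N(R)$ by scanning the list and keeping each point whose $d$-distance from all points kept so far exceeds $R$.

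3. Form a tree whose nodes are the pairs $(z,R)$, where $R$ is a scale and $z\in N(R)$. The parent of $(z,R)$ is $(z',8R)$, where $z'$ is the earliest point of $N(8R)$ with $d(z,z')\le16R$. The leaves at scale $R_0$ are the points of $V$. Order them by a depth-first traversal. The word "interval" refers to this order.

We use two properties of this construction. First, every point $y$ has a *cover* in $N(R)$, that is, a net point within $d$-distance $R$ of $y$ that is not later than $y$. Second, if $(z,R)$ is an ancestor of $x\in V$, then $d(x,z)\le2R(1+\frac18+\cdots)\le3R$.

**Lemma 12.** Let $\mathcal C$ be a clustering whose medoids are among the first $p$ points of the list, and let $0<\epsilon\le1$. Then $V$ has a partition into $O(p/\epsilon)$ intervals, of cost $O(\epsilon)\cdot\mathrm{cost}(\mathcal C)$.

**Proof:** Let $Z$ be the set of the first $p$ points. If $\mathrm{cost}(\mathcal C)=0$, then $Z=V$ and singletons suffice. Otherwise put $\eta=\sqrt{\mathrm{cost}(\mathcal C)/p}$. For $x\in X\in\mathcal C$ put

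$$s_X=\eta/|X|,\qquad f(x)=\delta(x,c_X)/s_X+s_X.$$

Then $f(x)\ge\max\{s_X,2d(x,c_X)\}$. By Proposition 1(c), $\sum_xf(x)\le3p\eta$.

*Upper nodes.* Call a node $(z,R)$ *upper* if $z\in Z$. The cover of a point of $Z$ is in $Z$, so the parent of an upper node is upper.

Let $x\in X$, and let $R>R_0$ be a scale with $d(x,c_X)\le R/2$. The cover of $c_X$ in $N(R)$ is within $3R/8+R/2+R<2R$ of the ancestor of $x$ at scale $R/8$. So the ancestor of $x$ at scale $R$ is upper. Consequently, for $x\notin Z$, the first upper ancestor $(z,R)$ of $x$ satisfies

$$R\le16\,d(x,c_X)\le8f(x).\tag{9}$$

*Isolated nodes.* Call an upper node $(z,R)$ *isolated* if $R$ is neither the first nor the last scale, and no other point of $N(R)\cap Z$ is within $20R$ of $z$. For such a node, any $y\in Z$ within $19R$ of $z$ has $z$ as its cover. Hence

$$y\in Z\text{ and }d(y,z)\le19R\quad\Longrightarrow\quad d(y,z)\le R,\tag{10}$$

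and $z$ is the earliest point of $V$ within $19R$ of $z$. It follows that $(z,R/8)$ is a child of $(z,R)$, and that $(z,8R)$ is its parent.

Only $O(p)$ upper nodes are not isolated. To see this, put $\nu(R)=|N(R)\cap Z|$, and suppose that $w(R)$ of these points have another one within $20R$. A graph of minimum degree at least one has a dominating set with at most half of its vertices. So $Z$ is covered by at most $\nu(R)-w(R)/2$ balls of radius $21R$. Each ball contains at most one point of $N(64R)$. Thus

$$w(R)\le2\big(\nu(R)-\nu(64R)\big),$$

and the sum over all scales is at most $4p$. The first and last scales add at most $p+1$ nodes.

*Marks.* Mark every upper node that is not isolated. Also mark an isolated node $(z,R)$ if $R\le s_X<8R$ and $d(c_X,z)\le R$ for some $X\in\mathcal C$. Each $X$ marks at most one node, so there are $O(p)$ marks in all.

We assign every node to a marked node, and each marked node to itself. An unmarked upper node $(z,R)$ lies on a path from $(z,R^-)$ up to $(z,R^+)$ whose ends are marked and whose interior is unmarked. Assign it to $(z,R^-)$ if $R^2/R^-\le R^+$, and to $(z,R^+)$ otherwise. A node that is not upper gets the same assignment as its first upper ancestor.

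We claim that if $x\in X\setminus Z$ is assigned to $(z,s)$, then

$$\delta(x,z)/s+s=O(f(x)).\tag{11}$$

Let $(z,R)$ be the first upper ancestor of $x$, so that $\delta(x,z)\le9R^2$. If this node is marked, the left side of (11) is at most $10R$, and (9) applies. Otherwise the left side is at most $10\min\{R^2/R^-,R^+\}$. So we may assume that $R^+>25f(x)$.

By (9), $d(c_X,z)\le d(x,c_X)+3R<R^+$. Applying (10) repeatedly down the path gives $d(c_X,z)\le R'$ for every scale $R'$ strictly between $R^-$ and $R^+$. None of these nodes is marked, and $s_X\le f(x)<R^+$. Therefore $s_X<8R^-$. By (9), $R^2/R^-=O(\delta(x,c_X)/s_X)$, which proves (11).

*Intervals.* The nodes assigned to one mark form a connected subtree. So these subtrees are separated by $O(p)$ edges, and the points below each edge form an interval. We can therefore cut $V$ into $O(p)$ intervals, each assigned to a single mark, with every point of $Z$ a singleton.

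Cut each interval outside $Z$, assigned to $(z,s)$, into runs of $\lceil\epsilon\eta/s\rceil$ points and at most one shorter run. By (11), the number of full runs is at most $\sum_xO(f(x))/(\epsilon\eta)=O(p/\epsilon)$. By Proposition 1(b), a run $Y$ costs at most $2\epsilon\eta\,\delta(z,Y)/s$. By (11) again, the total cost is $O(\epsilon\eta\cdot p\eta)=O(\epsilon)\cdot\mathrm{cost}(\mathcal C)$. □

**Theorem 13.** There is an absolute constant $C$ such that every instance has a hierarchy with $\mathrm{cost}(\mathcal H_{Ck})\le c_k^*$ for all $k$. If $\delta$ is a metric, such a hierarchy can be computed in polynomial time.

**Proof:** Let $k$ be one of the powers of two above. The medoids of $\mathcal C_k$ are among the first $O(k)$ points of the list. Apply Lemma 12 with a small enough constant $\epsilon$. It gives $O(k)$ cut positions whose intervals cost at most $c_k^*$.

For general $k\le n$, use all the cuts chosen for $1,2,4,\dots,2^{\lceil\log_2k\rceil}$. There are $O(k)$ of them, and the resulting partitions are nested. The partition for $k$ costs at most $c_k^*$, since further cuts never raise the cost. Given the clusterings $\mathcal C_k$, every step takes polynomial time. □
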